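\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\X}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}

\begin{document}
\title{Stable recovery of surfaces in high dimensions: sampling theory and the spectrum of the feature matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} A surface given by the zeros of a band-limited function can be computed from its samples as the null vector of an exponential feature matrix. Zou and Jacob showed that, if the function has $D$ Fourier coefficients, $D-1$ random samples make this vector unique for almost every surface. Their theorem gives no bound on the smallest non-zero singular value, and hence no guarantee for inexact samples. In this paper, we bound this singular value for Gaussian random surfaces with bandwidth $\{-K,\dots,K\}^n$, where $D=(2K+1)^n$. With exactly $D-1$ samples, it is at least an inverse polynomial in $D$, for fixed $K$ and every $n\ge2$. Our main result gives its exact order as soon as $n\ge C\log\log D$: with $N\ge(1+\eps)D$ samples it is comparable to $\sqrt{N/(2K+1)}$, and the constant tends to one as $N/D$ and $n/\log\log D$ grow. Noise in the samples is therefore amplified only by a polynomial in $n$ and $K$, although the number of unknowns is exponential in $n$. The proof also determines the whole spectrum of the moment matrix of the surface.

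\section{Introduction}

Many methods in imaging and learning assume that the data lie close to a surface in a high dimensional space. One tractable version of this assumption takes the surface to be the zero set of a trigonometric polynomial $\psi$ with $D$ coefficients \cite{ZPJ,ZJ}. Each sample then gives one linear equation for the coefficients, and $\psi$ is a null vector of the resulting feature matrix. The main sampling theorem of Zou and Jacob \cite[Theorem 5]{ZJ} states that $D-1$ random samples identify almost every irreducible surface. This count cannot be lowered. However, the theorem concerns only the rank of the matrix. It leaves open the possibility that a perturbation exponentially small in $D$ ruins the recovery.

We therefore ask \textbf{(a)} which band-limited functions nearly vanish on the surface, \textbf{(b)} how many random samples separate $\psi$ from all these functions by a definite margin, and \textbf{(c)} how much noise the null-space algorithm tolerates. We study these problems for the bandwidth $\{-K,\dots,K\}^n$ and for a function $\psi$ whose direction is uniformly distributed. As we will see, some restriction to typical surfaces is unavoidable.

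We show that in high dimensions a function is small on the surface only if it is close to a product of $\psi$ with a slowly varying function. This yields an explicit formula for every eigenvalue of the moment matrix, up to a factor $1\pm\eps$ (Theorem \ref{spectrum}). In particular, the spectral gap is asymptotic to $1/(2K+1)$ and does not decay with the dimension. We then show that $(1+\eps)D$ random samples retain a constant fraction of this gap (Theorem \ref{main}). Here, high dimensions means only $n\ge C\log\log D$, so that $K$ may be doubly exponential in $n$.

This work is related to reconstruction from zero crossings \cite{CO} and to the learning of algebraic varieties \cite{BKSW}. Exact identifiability is well understood: see \cite{PPL} for the rank of empirical moment matrices, and \cite{GGU} for general algebraic models. The closest result with noise that we know is due to Gonz\'alez-Sanz, Mordant, Samperio and Sen \cite{GMSS}. They debias the moment matrix and obtain $N^{-1/2}$-consistency under Gaussian noise of known covariance, for a fixed variety as the number of samples $N$ tends to infinity. Our concern is different, since $N$ is close to the number of unknowns and the dependence on dimension and degree is the main issue. The sample bounds in \cite{LRST} concern testing whether data lie near some variety. For points drawn from the whole torus, where the moment matrix is the identity, the feature matrix is well conditioned with $O(D\log D)$ samples \cite{GPR}. We know of no earlier determination of the spectral gap for points drawn from a random surface.

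The present results strengthen \cite[Theorem 5]{ZJ} in three ways. \textbf{(i)} With the same $D-1$ samples and in every dimension, the rank statement is replaced by a lower bound on the singular value (Theorem \ref{minimal}). \textbf{(ii)} In high dimensions, with arbitrarily small proportional oversampling, the singular value is found up to a constant factor (Theorem \ref{main}). \textbf{(iii)} Recovery is guaranteed under small adversarial perturbations of the samples (Corollary \ref{noise}).

\subsection{Terminology and Notation}

Throughout, $n\ge2$, $K\ge1$, $\T^n=\R^n/\Z^n$, and
\[
L=2K+1,\qquad \Lambda=\{-K,\dots,K\}^n,\qquad D=|\Lambda|=L^n,\qquad \ell=\log D.
\]
Let $\varphi_k(x)=\exp(2\pi\mathrm i\,k^Tx)$. For $A\subseteq\Z^n$, let $V_A$ be the closed span of $\{\varphi_k:k\in A\}$ in $L^2(\T^n)$, and let $P_A$ be the orthogonal projection onto it. We write $P=P_\Lambda$ and $Q=I-P$. The symbol $\|\cdot\|$ is the $L^2(\T^n)$ norm for functions and the operator norm for operators. A function also stands for the operator of multiplication by it. Integrals without a named measure are over $\T^n$, and $\cH$ is $(n-1)$-dimensional area.

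We fix a tolerance $\eps\in(0,1)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\eps$ and may change from line to line. The \emph{high dimensional condition} is
\begin{equation}\label{H}
n\ge C_0\log\log D,\tag{H}
\end{equation}
where $C_0=C_0(\eps)$ is sufficiently large. \emph{With high probability} means with probability at least $1-e^{-cn}$.

\subsection{Background on Gaussian and matrix inequalities}

We use five known inequalities. First, if $g,g'$ are independent standard Gaussian vectors and $f$ is a $C^1$ matrix-valued map whose derivative grows at most polynomially, then \cite[Theorem 2.2]{Pisier}
\begin{equation}\label{pisier}
\E\|f(g)-\E f(g)\|\le\frac\pi2\,\E\Big\|\sum_jg_j'\,\partial_jf(g)\Big\|.
\end{equation}
The next three are in \cite[Theorem 4.1.1, Corollary 3.4.2, Theorem 5.1.1]{Tropp}. A centered Gaussian $d_1\times d_2$ matrix $Z$ satisfies
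\begin{equation}\label{nck}
\E\|Z\|\le\sqrt{2\log(d_1+d_2)}\,\max\big(\|\E ZZ^*\|,\|\E Z^*Z\|\big)^{1/2}.
\end{equation}
For a fixed Hermitian $A$ and a bounded random Hermitian $B$,
\begin{equation}\label{lieb}
\E\tr e^{A+B}\le\tr\exp\big(A+\log\E e^B\big).
\end{equation}
For independent $d\times d$ matrices with $0\preceq Y_i\preceq RI$,
\begin{equation}\label{chernoff}
\PP\Big(\Big\|\sum_i Y_i\Big\|\ge t\Big)\le d\exp\Big(\frac{2\|\sum_i\E Y_i\|-t}{R}\Big).
\end{equation}
Finally, a fixed non-zero polynomial $a$ satisfies $\PP(|a(g)|\le t)\le Ct^c$, with constants depending on $a$ \cite{CW}.

\section{Random band-limited surface representation}

\subsection{Gaussian level set functions}

We consider the surface $\cS=\cS[\psi]=\{x\in\T^n:\psi(x)=0\}$, where
\begin{equation}\label{model}
\psi=D^{-1/2}\sum_{k\in\Lambda}\xi_k\varphi_k .
\end{equation}
Here $\xi_0$ is a standard real Gaussian and the other $\xi_k$ are standard complex Gaussians. They are independent apart from the relation $\xi_{-k}=\overline{\xi_k}$. Thus $\psi/\|\psi\|$ is uniform on the unit sphere of real functions in $V_\Lambda$. By Sard's theorem and the independence of $\xi_0$, almost surely $\nabla\psi$ does not vanish on $\cS$.

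When $\cS\neq\emptyset$, let $\mu$ be its normalized area measure. The samples $\X=(x_1,\dots,x_N)$ are independent with law $\mu$, given $\psi$. The lifting is $\Phi(x)=(\varphi_k(x))_{k\in\Lambda}$, and the feature matrix is $\Phi(\X)=[\Phi(x_1)\cdots\Phi(x_N)]$. Its $(D-1)$-th largest singular value is
\begin{equation}\label{sigma}
\sigma(\X)=\min\Big\{\Big(\sum_{i=1}^N|\eta(x_i)|^2\Big)^{1/2}:\ \eta\in V_\Lambda,\ \eta\perp\psi,\ \|\eta\|=1\Big\}.
\end{equation}
The minimum is attained at a real $\eta$. In this notation, the theorem of \cite{ZJ} says that $\sigma(\X)>0$ almost surely if $N\ge D-1$.

\subsection{Non-existence of a uniform bound}

Let $\psi_0=(2+\cos2\pi x_1)\cos2\pi x_2$, where $x_1,x_2$ are the first two coordinates. If $\|\psi-\psi_0\|_\infty<t$, then $|\cos2\pi x_2|<t$ on $\cS[\psi]$. For small $t$ this cosine stays a fixed distance from the multiples of $\psi$. Hence $\sigma(\X)=O(t\sqrt N)$ on an open set of functions $\psi$, for every choice of samples. A uniform lower bound must therefore exclude a set of surfaces of positive measure.

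\section{Lifting mapping and the spectrum of the feature space}\label{lifting}

\subsection{Approximate annihilation relations}

Every product $\psi\varphi_m$ vanishes on $\cS$. For $m\ne0$ it does not belong to $V_\Lambda$, since the fraction of its frequencies outside $\Lambda$ is
\begin{equation}\label{leak}
s(m)=\frac{|(\Lambda+m)\setminus\Lambda|}{D}=1-\prod_{i=1}^n\Big(1-\frac{|m_i|}{L}\Big)_+ .
\end{equation}
When $s(m)$ is small, discarding these frequencies gives an element of $V_\Lambda$ that nearly vanishes on $\cS$. The next result shows that such products account for all approximate annihilation relations. Let
\[
\Delta=\{m\in\Z^n:|m|_1\le\alpha^3nK\},
\]
where $\alpha$ is the small absolute constant chosen in Lemma \ref{count}.

\begin{prop}\label{distance}
Assume \eqref{H}. With high probability, $\cS\ne\emptyset$ and every $\eta\in V_\Lambda$ satisfies
\[
(1-\eps)\dist(\eta,\psi V_\Delta)^2\le\int_\cS|\eta|^2d\mu\le(1+\eps)\dist(\eta,\psi V_\Delta)^2,
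\]
where the distance is taken in $L^2(\T^n)$.
\end{prop}

From this proposition we obtain the eigenvalues of the moment matrix.

\begin{thm}[Spectrum of the moment matrix]\label{spectrum}
Assume \eqref{H}. Let $\lambda_1\le\dots\le\lambda_D$ be the eigenvalues of $\int_\cS\Phi\Phi^*d\mu$. Let $s_1\le\dots\le s_D$ be the $D$ smallest values of $s(m)$, $m\in\Z^n$, counted with multiplicity. With high probability,
\[
(1-\eps)s_j\le\lambda_j\le(1+\eps)s_j,\qquad j=1,\dots,D.
\]
In particular, $\lambda_1=0$, $(1-\eps)/L\le\lambda_2\le(1+\eps)/L$, and $\lambda_D\le1+\eps$.
\end{thm}

\subsection{Size of the features on the surface}

To pass from $\mu$ to finitely many samples, we need to know how strongly a band-limited function can concentrate on $\cS$. It is important that the factor $1/\lambda_2\approx L$ does not enter the following bounds.

\begin{prop}\label{size}
Assume \eqref{H}. With high probability, every $\eta\in V_\Lambda$ satisfies
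\[
\sup_\cS|\eta|^2\le(1+\eps)D\int_\cS|\eta|^2d\mu,\qquad
\int_\cS|\eta|^4d\mu\le e^{-cn}D\Big(\int_\cS|\eta|^2d\mu\Big)^2.
\]
\end{prop}

The three results of this section are proved in Appendix \ref{appA}.

\section{Surface recovery from samples}\label{sampling}

We first keep the minimal number of samples, and then allow slight oversampling. The proofs are in Appendix \ref{appB}.

\subsection{Sampling theorems}

\subsubsection{Case 1: Minimal sampling in any dimension}

The rank theorem rests on the fact that a function $\eta\perp\psi$ vanishes only on a subset of $\cS$ of zero area. We need a quantitative form of this fact.

\begin{prop}\label{smallball}
There is $A=A(K)$ such that the following holds for all $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta/2$,
\[
\cH\{x\in\cS:|\eta(x)|\le t\}\le(D/\delta)^A\,t^{1/(16K^2)}
\]
for all $t>0$ and all real $\eta\in V_\Lambda$ with $\eta\perp\psi$ and $\|\eta\|=1$.
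\end{prop}

\begin{thm}[Surfaces of any dimension]\label{minimal}
There is $A=A(K)$ such that, for all $n\ge2$, $\delta\in(0,1)$ and $N\ge D-1$,
\[
\PP\big(\cH(\cS)\ge\delta\ \text{ and }\ \sigma(\X)<(\delta/D)^A\big)\le\delta .
\]
\end{thm}

Letting $\delta\to0$ gives back the theorem of \cite{ZJ} for real functions of bandwidth $\Lambda$. Under \eqref{H}, the area condition holds with high probability, by Lemma \ref{surface}.

\subsubsection{Case 2: Slight oversampling in high dimensions}

The standard lower bounds for sample covariance matrices \cite{SV,Oliveira} ask for a number of samples proportional to the dimension times the largest fourth moment of a marginal. The bound in Proposition \ref{size} is far too large for this purpose, while the matrix Chernoff inequality asks for order $D\log D$ samples. We use the following auxiliary estimate instead. Its leading term is the Bai--Yin edge \cite{BY}.

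\begin{prop}\label{barrier}
For suitable $c,C$ depending only on $\eps$, let $R\ge C$ and let $v$ be a random vector in $\R^d$ such that
\[
\E vv^T=I,\qquad |v|^2\le R,\qquad \E(y^Tv)^4\le\frac{cR}{\log^3R}\,|y|^4\quad(y\in\R^d).
\]
If $v_1,\dots,v_N$ are $N\ge R$ independent copies of $v$, then with probability at least $1-R^{-2}$,
\[
\lambda_{\min}\Big(\sum_{i=1}^Nv_iv_i^T\Big)\ge(\sqrt N-\sqrt R)^2-7\eps N.
\]
\end{prop}

Together with Section \ref{lifting}, this gives our main sampling theorem.

\begin{thm}[Stable recovery in high dimensions]\label{main}
Assume \eqref{H} and let $N\ge D$. With high probability,
\[
\frac{(\sqrt N-\sqrt D)^2-\eps N}{2K+1}\le\sigma(\X)^2\le\frac{(1+\eps)N}{2K+1},
\qquad \|\Phi(\X)\|^2\le4N+2D\log D .
\]
Moreover, if $N\ge(1+\eps)D$, then $\sigma(\X)^2\ge cN/(2K+1)$ with high probability.
\end{thm}

The number of samples is optimal to first order, because $\sigma(\X)=0$ for $N<D-1$. The upper bound shows that the order $N/(2K+1)$ cannot be improved at any oversampling rate. For example, take the bandwidth $3\times\dots\times3$ and $1\%$ oversampling. The feature matrix then has $3^n$ rows, and $\|\Phi(\X)\|/\sigma(\X)=O(\sqrt n)$.

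\subsection{Surface recovery from noisy samples}

Suppose that we observe points $y_i$ within Euclidean distance $\zeta$ of $x_i$. The errors may depend on $\psi$ and $\X$ in any way. The null-space algorithm returns a last singular vector of the noisy feature matrix, that is,
\[
\widehat\psi\in\arg\min\Big\{\sum_{i=1}^N|\eta(y_i)|^2:\ \eta\in V_\Lambda\text{ real},\ \|\eta\|=1\Big\}.
\]

\begin{cor}\label{noise}
Assume \eqref{H} and let $N\ge(1+\eps)D$. With high probability, simultaneously for all $\zeta\ge0$ and all such observations,
\[
\sin\angle(\widehat\psi,\psi)\le C\Big(1+\frac{D\log D}{N}\Big)^{1/2}K^{3/2}n^{1/2}\,\zeta .
\]
\end{cor}

Since $\log D=n\log L$, the amplification is at most $CnK^{3/2}\sqrt{\log L}$.

\section{Conclusion}

We have turned the sampling theorem for band-limited surfaces into a stability theorem. For a typical surface in high dimensions, the moment matrix has spectral gap close to $1/(2K+1)$, and $(1+\eps)D$ random samples preserve this gap up to a constant. The null-space algorithm therefore tolerates noise of inverse polynomial size in $n$ and $K$.

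The results assume a known cubic bandwidth and the model \eqref{model}, so they do not cover reducible level set functions. For fixed $n$ and $K\to\infty$ we have only Theorem \ref{minimal}, whose exponent we have not estimated. We leave open whether the gap has order $1/K$ in that regime.

\section{Appendix}

The notation $O(\eps)$ hides an absolute constant. Since $\eps$ is arbitrary, it suffices to prove the results for small $\eps$, with errors $O(\eps)$. The constant $C_0$ is chosen last. Thus, under \eqref{H}, $n$ is as large as we wish and $\ell^Ce^{-cn}\le e^{-cn/2}$. We use these facts, and $n\le\ell$, without comment.

\subsection{Proof of results in Section \ref{lifting}}\label{appA}

We assume \eqref{H} throughout this subsection. The idea is to approximate $\mu$ by a smooth function of $\psi$ and to keep only its Hermite components of order at most two. Such expansions are standard for scalar functionals of level sets \cite{KL}. Here the remainder must be small in operator norm.

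\subsubsection{Frequency sets and pointwise bounds}

Put
\[
\Delta'=\{m\in\Z^n:|m|_1\le\alpha nK\},\qquad\Gamma=\Lambda+\Delta,\qquad\rho=1_\Lambda/D,\qquad w_j=1_\Gamma*\rho^{*j}.
\]

\begin{lem}\label{count}
For a sufficiently small absolute constant $\alpha$, each of the following is at most $e^{-cn}$:
\[
\sup_{m\notin\Delta}(1-s(m)),\qquad\frac{|\Delta'|}D,\qquad\frac1D\sum_{m\in\Delta'\setminus\{0\}}\frac1{s(m)},\qquad\sup_{m\notin\Delta'}w_1(m),\qquad\sup_m w_2(m).
\]
\end{lem}

\begin{proof}
The first bound follows from $1-s(m)\le e^{-|m|_1/L}$. For the second, if $\alpha\le1/100$, then
\[
|\Delta'|\le\sum_me^{n-|m|_1/(\alpha K)}\le e^n(1+2\alpha K)^n\le0.94^nD.
\]
For the third, use $s(m)\ge\min(1,|m|_\infty/L)$. The terms with $|m|_\infty>K/4$ contribute at most $12|\Delta'|$. The others contribute at most
\[
\sum_{1\le j\le K/4}2n(2j+1)^{n-1}L/j\le nL^2(L/2)^{n-2}=4n2^{-n}D.
\]
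For the fourth, let $a$ be uniform on $\Lambda$. Every $k\in\Gamma$ has $\sum_i(|k_i|-K)_+\le\alpha^3nK$, so
\[
w_1(m)=\PP(m+a\in\Gamma)\le e^{\alpha^3n}\prod_i\E e^{-(|m_i+a_i|-K)_+/K}.
\]
Write $t_i=|m_i|/K$. We have $|m_i+a_i|-K\ge|m_i|/2$ with probability at least $\min(1,t_i/6)$. Hence the $i$-th factor is at most $\exp(-c_0\min(t_i,t_i^2))$, with $c_0$ absolute. Since $\min(t,t^2)\ge\alpha t-\alpha^2/4$, we get $w_1(m)\le\exp(\alpha^3n-\frac34c_0\alpha^2n)$ for $m\notin\Delta'$. We take $\alpha\le c_0/2$. Finally, $w_2\le|\Delta'|/D+\sup_{m\notin\Delta'}w_1(m)$.
\end{proof}

Let $\omega^2=4\pi^2K(K+1)/3$, and define
\[
J=(J_0,\dots,J_n)=(\psi,\partial_1\psi/\omega,\dots,\partial_n\psi/\omega).
\]
At each point, $J$ is a standard Gaussian vector in $\R^{n+1}$. The covariance of $J_i$ is $\sum_k\rho_i(k)\varphi_k(x-y)$, with $0\le\rho_i\le3\rho$. Since $|\Gamma|\le D^2$ and $|k|_\infty\le2nK$ on $\Gamma$,
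\begin{equation}\label{bern}
\|h\|_\infty\le D\|h\|,\qquad\|\nabla h\|\le\ell^C\omega\|h\|\qquad(h\in V_\Gamma).
\end{equation}

With high probability, we have everywhere on $\T^n$
\begin{equation}\label{sup}
|J_i|\le\ell,\qquad|\partial_jJ_i|\le\omega\ell,\qquad|\xi_k|\le\ell,\qquad|Q(\psi\varphi_m)|\le\ell\sqrt{s(m)}\quad(m\in\Delta).
\end{equation}
Indeed, $Q\psi=0$, and each of the other $O(D)$ quantities is, after normalization, the modulus of a Gaussian element of $V_\Lambda$ with pointwise variance at most $3$. By Bernstein's inequality, its supremum is at most twice its maximum on a grid with $(CnK)^n\le e^{C\ell\log\ell}$ points. The Gaussian tail $Ce^{-c\ell^2}$ and a union bound give \eqref{sup}.

\subsubsection{Reduction to a quadratic function}

For $F:\R^{n+1}\to\R$, with expectations taken under the standard Gaussian law, let
\[
F^{[2]}(y)=\E F+\sum_i(\E\partial_iF)y_i+\frac12\sum_{i,j}(\E\partial_i\partial_jF)(y_iy_j-\delta_{ij}).
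\]
The next proof iterates \eqref{pisier}, in the spirit of the higher order scalar inequalities of \cite{AW}.

\begin{lem}\label{three}
Let $F$ be a fixed smooth function whose third partial derivatives are bounded by $B$. With high probability,
\[
\|P_\Gamma\,(F-F^{[2]})(J)\,P_\Gamma\|\le Be^{-cn}.
\]
The constants do not depend on $F$.
\end{lem}

\begin{proof}
Let $W_j$ be the Fourier multiplier with symbol $\sqrt{w_j}$. Then $W_0=P_\Gamma$, and $W_j$ has rank at most $D^5$ for $j\le3$. Put $T_{a,b}(G)=\E\|W_aG(J)W_b\|$. If $G$ has Gaussian mean zero, \eqref{pisier} gives
\[
T_{a,b}(G)\le\frac\pi2\sum_{i=0}^n\E\|W_a\,\partial_iG(J)\,J_i'\,W_b\|,
\]
where $J'$ is an independent copy of $J$.

Condition on $J$, and write $f=\partial_iG(J)$ and $Z=W_afJ_i'W_b$. The operator $\E[J_i'W_b^2J_i']$ is the Fourier multiplier with symbol $w_b*\rho_i\le3w_{b+1}$. Hence $\|\E ZZ^*\|\le3\|W_afW_{b+1}\|^2$, and likewise $\|\E Z^*Z\|\le3\|W_{a+1}fW_b\|^2$. By \eqref{nck}, for $a+b\le2$,
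\begin{equation}\label{recursion}
T_{a,b}(G)\le C\sqrt\ell\sum_{i=0}^n\big(T_{a+1,b}(\partial_iG)+T_{a,b+1}(\partial_iG)\big).
\end{equation}
The function $G=F-F^{[2]}$ and all its derivatives of order at most two have mean zero. We may therefore apply \eqref{recursion} three times. Each resulting term contains a third derivative of $F$ and has $a+b=3$. One of $a,b$ is at least two, so $\|W_a\|\|W_b\|\le e^{-cn}$ by Lemma \ref{count}. Thus $T_{0,0}(G)\le\ell^CBe^{-cn}$, and Markov's inequality finishes the proof.
\end{proof}

We next treat quadratic functions of $\psi$. Write $\|g\|_s^2=\sum_ms(m)|\widehat g(m)|^2$.

\begin{lem}\label{quad}
With high probability,
\begin{equation}\label{Q1}
\|P_\Gamma(\psi^2-1-2\psi P_{\Delta'}\psi)P_\Gamma\|\le e^{-cn},
\end{equation}
and every $g\in V_{\Delta'}$ satisfies
\begin{equation}\label{Q2}
\big|\|\psi g\|^2-\|g\|^2\big|\le e^{-cn}\|g\|^2,\qquad
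\big|\|Q\psi g\|^2-\|g\|_s^2\big|\le e^{-cn}\|g\|_s^2.
\end{equation}
\end{lem}

\begin{proof}
We use the flattening method of Haagerup and Pisier \cite{HP}. Consider a matrix of size at most $D^2$ with entries $Y(k,l)=\sum_{a,b\in\Lambda}\xi_a\xi_bA(k,l,a,b)$. By \eqref{pisier}, $\E\|Y-\E Y\|$ is at most $\pi$ times the expected norm of the same sum with $\xi_b$ replaced by an independent copy. Applying \eqref{nck} in each of the two Gaussian vectors gives
\begin{equation}\label{flat}
\E\|Y-\E Y\|\le C\ell\max\big(\|A_{k|lab}\|,\|A_{kab|l}\|,\|A_{ka|lb}\|,\|A_{kb|la}\|\big).
\end{equation}
Here the indices before the bar label rows, and those after it label columns.

For \eqref{Q1}, take $Y=P_\Gamma(\psi^2-2\psi P_{\Delta'}\psi)P_\Gamma$. Then $k,l\in\Gamma$ and
\[
A(k,l,a,b)=D^{-1}1_{k=l+a+b}\big(1-1_{\Delta'}(l+a)-1_{\Delta'}(l+b)\big).
\]
The matrix $\E Y$ is diagonal and within $2|\Delta'|/D$ of the identity. The rows of $A_{k|lab}$ have disjoint supports and squared norms at most $w_2(k)$. The same bound applies to the columns of $A_{kab|l}$.

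The matrix $A_{ka|lb}$ splits into blocks indexed by $m=k-a=l+b$. Block $m$ has $Dw_1(m)$ rows and columns, and its entries are
\[
D^{-1}\big(1_{m\notin\Delta'}-1_{\Delta'}(k+l-m)\big).
\]
The first term has norm $1_{m\notin\Delta'}w_1(m)$. The second has absolute row and column sums at most $|\Delta'|/D$. The fourth flattening is identical, by symmetry in $a,b$. Lemma \ref{count}, \eqref{flat} and Markov's inequality now give \eqref{Q1}.

For \eqref{Q2}, let $E$ be $\Z^n$ or $\Z^n\setminus\Lambda$, and let $s_E(m)=|(\Lambda+m)\cap E|/D$. Index the matrix by the $k,l\in\Delta'$ at which $s_E>0$. This omits only the index $0$ in the second case, which is harmless because $Q\psi=0$. The matrix of $\psi P_E\psi$, normalized by $s_E^{-1/2}$ on both sides, has mean $I$ and coefficients
\[
A(k,l,a,b)=\frac{1_{k=l+a+b}\,1_E(l+b)}{D\sqrt{s_E(k)s_E(l)}}.
\]
Put $\beta=D^{-1}\sum_l1/s_E(l)$, which is at most $e^{-cn}$ by Lemma \ref{count}. For given $k,l$, at most $D\min(s_E(k),s_E(l))$ pairs $(a,b)$ contribute. So the first two flattenings have norm at most $\sqrt\beta$. The last two split into blocks in which each $k$ and each $l$ occurs at most once. Each block has Frobenius norm at most $\beta$. We conclude by \eqref{flat} and Markov's inequality.
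\end{proof}

\subsubsection{From the torus to the surface}

Let $\nu=\frac{\sqrt{2\pi}}{\omega\sqrt n}\,\cH|_\cS$. We begin with a rough bound. Its proof counts zeros on segments by Jensen's formula, as in the nodal volume estimates of \cite{DF}.

\begin{lem}\label{trace}
With high probability, every non-negative $f\in C^1(\T^n)$ satisfies
\[
\int_\cS f\,d\nu\le\ell^C\int\big(f+|\nabla f|/\omega\big)+D^{-3}\|f\|_\infty .
\]
\end{lem}

\begin{proof}
The set $E=\{|\psi|<D^{-8}\}$ has expected volume at most $D^{-8}$. With high probability its volume is at most $D^{-6}$ and \eqref{sup} holds. Let $\mathbf n$ be the unit normal of $\cS$, let $\mathbf e_i$ be the coordinate vectors, and let $I_i(x)=\{x+t\mathbf e_i:0\le t<1/K\}$. Since $\sum_i|\mathbf n_i|\ge1$, the area formula gives
\begin{equation}\label{area}
\int_\cS f\,d\cH\le\sum_i\int_\cS f|\mathbf n_i|\,d\cH=K\sum_i\int\sum_{y\in\cS\cap I_i(x)}f(y)\,dx .
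\end{equation}
Almost every segment contains at most $2K$ zeros. Hence the points $x\in E$ contribute at most $2nK^2D^{-6}\|f\|_\infty$.

The entire function $t\mapsto\psi(x+t\mathbf e_i)$ is bounded by $\ell e^{4\pi}$ on $|t|\le2/K$. If $x\notin E$, Jensen's formula shows that it has at most $C\ell$ zeros in $|t|\le1/K$. Finally,
\[
\int\sup_{I_i(x)}f\,dx\le\int\big(f+|\partial_if|/K\big).
\]
The lemma follows, since $K$ and $\omega$ are comparable.
\end{proof}

\begin{lem}\label{surface}
With high probability, $\nu(\cS)=1+O(\eps)$, and every $h\in V_\Gamma$ satisfies
\[
\int_\cS|h|^2d\mu=\|h\|^2-\|P_{\Delta'}(\psi h)\|^2+O(\eps)\|h\|^2 .
\]
\end{lem}

\begin{proof}
Let $\|h\|=1$ and $q=|\nabla\psi|^2/(n\omega^2)=\frac1n\sum_{i\ge1}J_i^2$. The events used below do not depend on $h$.

\emph{Step 1: the length of the gradient is nearly constant.} Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals one outside $(-1,1)$. Write $\chi((q-1)/\eps)=F(J)$. The third derivatives of $F$ are bounded by $C$, and $\E F^2\le e^{-cn}$ by the chi-square tail bound. Gaussian integration by parts and the Cauchy--Schwarz inequality show that the coefficients of $F^{[2]}$ are at most $e^{-cn}$. By \eqref{sup}, $\|F^{[2]}(J)\|_\infty\le e^{-cn}$. Lemma \ref{three} therefore gives
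\begin{equation}\label{grad}
\int_{|q-1|\ge\eps}|h|^2\le e^{-cn}.
\end{equation}

\emph{Step 2: a thin layer around the surface.} Let $c_1$ be the smaller of the exponents in \eqref{grad} and Lemma \ref{three}, and put $\tau=e^{-c_1n/8}$. Fix a smooth even function $F_1\ge0$, supported in $[-1,1]$, with integral $\sqrt{2\pi}$ and with $F_1\ge1$ on $[-\frac12,\frac12]$. Let $F_\tau(t)=\tau^{-1}F_1(t/\tau)$. Then
\[
\E F_\tau=1+O(\tau^2),\qquad\E F_\tau'=0,\qquad\E F_\tau''=-1+O(\tau^2),\qquad|F_\tau'''|\le C\tau^{-4}.
\]
Thus $F_\tau^{[2]}(\psi)$ is uniformly within $C\tau^2\ell^2$ of $1-\frac12(\psi^2-1)$. By Lemma \ref{three} and \eqref{Q1},
\begin{equation}\label{layer}
\int|h|^2F_\tau(\psi)=1-\|P_{\Delta'}(\psi h)\|^2+O(e^{-cn}).
\end{equation}
The same holds with $2\tau$ in place of $\tau$, which implies
\begin{equation}\label{thin}
\int_{|\psi|\le\tau}|h|^2\le4\tau .
\end{equation}
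Since $q\le\ell^2$, \eqref{grad} and \eqref{layer} also give
\begin{equation}\label{weight}
\int|h|^2|q-1|F_\tau(\psi)\le2\eps+C\ell^2\tau^{-1}e^{-c_1n}=O(\eps).
\end{equation}

\emph{Step 3: removing the layer.} Let $G(t)=\int_{-\infty}^tF_\tau-\sqrt{2\pi}\,1_{t>0}$. This function is bounded by $\sqrt{2\pi}$ and supported in $[-\tau,\tau]$. The divergence theorem on $\{\psi>0\}$ and $\{\psi<0\}$ gives
\[
\int|h|^2qF_\tau(\psi)-\int_\cS|h|^2\sqrt q\,d\nu=-\frac1{n\omega^2}\int G(\psi)\operatorname{div}(|h|^2\nabla\psi).
\]
By \eqref{sup}, \eqref{bern} and \eqref{thin}, the right side has modulus at most
\[
\ell^C\int_{|\psi|\le\tau}\big(|h|^2+|h||\nabla h|/\omega\big)\le\ell^{C}\sqrt\tau\le e^{-cn}.
\]
Together with \eqref{layer} and \eqref{weight}, this yields
\begin{equation}\label{weighted}
\int_\cS|h|^2\sqrt q\,d\nu=1-\|P_{\Delta'}(\psi h)\|^2+O(\eps).
\end{equation}

\emph{Step 4: removing the weight.} Apply Lemma \ref{trace} to $f=|h|^2\chi((q-1)/(2\eps))$. This function is supported in $\{|q-1|\ge\eps\}$, and $|\nabla q|\le\ell^C\omega$. So \eqref{grad} and \eqref{bern} give $\int_\cS f\,d\nu\le e^{-cn}$. Hence
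\[
\int_\cS|h|^2|\sqrt q-1|\,d\nu\le2\eps\int_\cS|h|^2d\nu+\ell e^{-cn},
\]
and \eqref{weighted} remains true without the factor $\sqrt q$. Now take $h=1$. Since $\|P_{\Delta'}\psi\|^2\le\ell^2|\Delta'|/D$, we obtain $\nu(\cS)=1+O(\eps)$. The lemma follows from $\mu=\nu/\nu(\cS)$.
\end{proof}

\subsubsection{Proof of Proposition \ref{distance}}

\begin{proof}
We work on the intersection of the events above. Let $\psi g$, with $g\in V_\Delta$, be the orthogonal projection of $\eta$ onto $\psi V_\Delta$. Put $h=\eta-\psi g\in V_\Gamma$. Then
\begin{equation}\label{h}
h=\eta\text{ on }\cS,\qquad P_\Delta(\psi h)=0,\qquad Qh=-Q\psi g,\qquad\|g\|_s\le2\|h\|,
\end{equation}
where the last bound follows from \eqref{Q2}. For a unit vector $f\in V_{\Delta'\setminus\Delta}$,
\[
\langle\psi h,f\rangle=\langle Ph,P\psi f\rangle-\langle Q\psi g,Q\psi f\rangle .
\]
By \eqref{Q2} and the first bound of Lemma \ref{count},
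\[
\|P\psi f\|^2=\|\psi f\|^2-\|Q\psi f\|^2\le e^{-cn}.
\]
The functions $f$ and $g$ have disjoint Fourier supports. Polarizing \eqref{Q2} therefore gives $|\langle Q\psi g,Q\psi f\rangle|\le e^{-cn}\|g\|_s$. It follows that $\|P_{\Delta'}(\psi h)\|\le e^{-cn}\|h\|$. Lemma \ref{surface} now gives
\[
\int_\cS|\eta|^2d\mu=\int_\cS|h|^2d\mu=(1+O(\eps))\|h\|^2,
\]
and $\|h\|=\dist(\eta,\psi V_\Delta)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{spectrum}}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\psi V_\Delta$, a space of dimension $|\Delta|\le D$. By Proposition \ref{distance} and the min-max principle, the $\lambda_j$ agree up to factors $1\pm\eps$ with the eigenvalues of $I-P\Pi P$ on $V_\Lambda$.

The operators $P\Pi P$ and $\Pi P\Pi$ have the same non-zero eigenvalues. Hence the eigenvalues of $I-P\Pi P$ are those of $\Pi Q\Pi$ on $\psi V_\Delta$, together with $D-|\Delta|$ ones. The former are the min-max values of $\|Q\psi g\|^2/\|\psi g\|^2$ on $V_\Delta$. By \eqref{Q2}, they equal the numbers $s(m)$, $m\in\Delta$, up to factors $1+O(e^{-cn})$.

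Replacing $s(m)$ by $1$ for all $m\notin\Delta$ changes each $s_j$ by a factor $1+O(e^{-cn})$, by Lemma \ref{count}. This proves the comparison. Finally, \eqref{leak} gives $s_1=0$ and $s_2=1/L$.
\end{proof}

\subsubsection{Proof of Proposition \ref{size}}

\begin{proof}
Keep $g,h$ from \eqref{h}. If $h=0$ there is nothing to prove, so normalize $\|h\|=1$. Then $\int_\cS|\eta|^2d\mu=1+O(\eps)$. On $\cS$ we have $\eta=u+Qh$, where $u=Ph$ and $\|u\|_\infty\le\sqrt D$. By \eqref{sup} and \eqref{h},
\[
\|Qh\|_\infty\le\ell\sum_{m\in\Delta}|\widehat g(m)|\sqrt{s(m)}\le2\ell\sqrt{|\Delta|}\le e^{-cn}\sqrt D.
\]
This proves the first bound. Lemma \ref{surface} applied to $Qh\in V_\Gamma$ also gives $\int_\cS|Qh|^4d\mu\le2\|Qh\|_\infty^2\le e^{-cn}D$.

It remains to bound the fourth moment of $u$. The $m$-th Fourier coefficient of $|u|^2$ has modulus at most one, and it is a sum of $D(1-s(m))$ products. Using the Cauchy--Schwarz inequality for $m\notin\Delta$, we get
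\[
\int|u|^4\le|\Delta|+\sum_{m\notin\Delta}D(1-s(m))\sum_k|\widehat u(k)|^2|\widehat u(k+m)|^2\le e^{-cn}D.
\]
H\"older's inequality and Bernstein's inequality in $L^4$ give $\int|\nabla|u|^4|\le CnK\int|u|^4$. Lemma \ref{trace} and $\mu\le2\nu$ now yield $\int_\cS|u|^4d\mu\le e^{-cn}D$.
\end{proof}

\subsection{Proof of results in Section \ref{sampling}}\label{appB}

\subsubsection{Proof of Proposition \ref{smallball}}

\begin{proof}
In this proof and the next, $A,c,C$ depend only on $K$ and may change from line to line. Put $\Omega=D/\delta$, so that $n\le\Omega$ and $C^n\le\Omega^A$.

For $p,q\in V_\Lambda$, regard $z^Kp$ and $z^Kq$ as polynomials of formal degree $2K$ in $z=e^{2\pi\mathrm ix_i}$. Let $\Res_i(p,q)$ be the determinant of their $4K\times4K$ Sylvester matrix. It is a trigonometric polynomial of degree at most $4K^2$ in each remaining variable. It is homogeneous of degree $2K$ in $q$, and it does not change when a scalar multiple of $p$ is added to $q$.

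\emph{Step 1: two variables.} For $n=2$ and real $p\ne0$, put
\[
r(p)=\min\{\|\Res_1(p,q)\|:\ q\in V_\Lambda\text{ real},\ q\perp p,\ \|q\|=1\}.
\]
For almost every $p$, the polynomial $z_1^Kz_2^Kp$ is irreducible of bidegree $(2K,2K)$. Indeed, this holds on a non-empty Zariski open set by Bertini's theorem, and the real functions form a real form of $V_\Lambda$. For such $p$, the identity $\Res_1(p,q)\equiv0$ forces $q$ to be a scalar multiple of $p$, by Gauss's lemma. So $r(p)>0$ almost surely.

The function $r$ is semialgebraic. It therefore satisfies a non-trivial equation $\sum_ja_j(p)r(p)^j=0$ with polynomial coefficients. On $\{r>0\}$ we may divide by a power of $r$ and assume $a_0\not\equiv0$. If $0<r(p)\le t\le1$, then $|a_0(p)|\le t\sum_{j\ge1}|a_j(p)|$. Thus either $|a_0(p)|\le\sqrt t$ or $\sum_{j\ge1}|a_j(p)|\ge t^{-1/2}$. By \cite{CW} and Markov's inequality, $\PP(r(p)\le t)\le Ct^c$ when $p$ has the law \eqref{model}.

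\emph{Step 2: a lower bound for the resultants.} Let $\mathcal G=(L^{-1}\Z/\Z)^n$. The restriction of $\psi$ to a coordinate two-torus has the law \eqref{model} with $n=2$. By a union bound, the following hold with probability at least $1-\delta/2$:
\begin{itemize}
\item $\|\psi\|\le\Omega$, and hence $\|\psi\|_\infty\le\Omega^2$;
\item $|\psi|\ge\Omega^{-A}$ on $\mathcal G$;
\item $r\ge\Omega^{-A}$ for the restriction of $\psi$ to every coordinate two-torus through a point of $\mathcal G$, with either order of the two variables.
\end{itemize}

Fix $\eta$ as in the statement and fix $i$. For every real $a$,
\[
D^{-1}\sum_{x\in\mathcal G}|\eta(x)-a\psi(x)|^2=\|\eta-a\psi\|^2\ge1.
\]
Hence $\eta/\psi$ has oscillation at least $\Omega^{-2}$ on $\mathcal G$. Changing one coordinate at a time, we find two grid points that differ in a single coordinate and at which the values of $\eta/\psi$ differ by at least $\Omega^{-3}$. They lie on a coordinate two-torus that contains the direction $i$. On this torus, the distance from $\eta$ to the multiples of $\psi$ is at least $\Omega^{-A}$ in the supremum norm, and so also in $L^2$. The definition of $r$ gives $\|\Res_i(\psi,\eta)\|_\infty\ge\Omega^{-A}$. This resultant has at most $C^n$ Fourier coefficients, so one of them has modulus at least $\Omega^{-A}$.

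\emph{Step 3: sublevel sets.} Let $M=8K^2$ and $\gamma=1/(2M)$. A polynomial $p(z)=\sum_jp_jz^j$ of degree at most $M$ satisfies
\[
\int_0^1|p(e^{2\pi\mathrm it})|^{-\gamma}dt\le C|p_j|^{-\gamma}\quad\text{for every }j.
\]
To see this, write $p=a\prod_l(b_lz-b_l')$ with $\max(|b_l|,|b_l'|)=1$. Then $|p_j|\le2^M|a|$. The integrals of $|b_lz-b_l'|^{-1/2}$ over the unit circle are uniformly bounded, so H\"older's inequality applies. Using this estimate in one variable after another, we get
\[
\int_{\T^{n-1}}|\Res_i(\psi,\eta)|^{-\gamma}\le\Omega^A .
\]

Suppose that $x\in\cS$ and $|\eta(x)|\le t$. Applying the Sylvester matrix to the vector of powers $1,z,\dots,z^{4K-1}$ shows that it has a singular value at most $t$. Its entries are at most $\Omega^2$. Hence $|\Res_i(\psi,\eta)|\le t\Omega^A$ at the projection of $x$ along the $i$-th axis. Almost every coordinate circle meets $\cS$ at most $2K$ times. As in \eqref{area}, the area formula and Markov's inequality give
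\[
\cH\{x\in\cS:|\eta(x)|\le t\}\le2K\sum_i\operatorname{vol}\{|\Res_i(\psi,\eta)|\le t\Omega^A\}\le\Omega^{A}t^\gamma.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{minimal}}

\begin{proof}
Adding samples cannot decrease $\sigma(\X)$, so let $N=D-1$. Condition on a $\psi$ that satisfies the conclusion of Proposition \ref{smallball} and has $\cH(\cS)\ge\delta$. We use the standard reduction to distances between rows; see, for example, \cite{RV}.

In an orthonormal basis of the real space $\psi^\perp\subset V_\Lambda$, evaluation at the samples is a square matrix. Its least singular value $\sigma(\X)$ is at least $N^{-1/2}\min_jd_j$, where $d_j$ is the distance from row $j$ to the span of the other rows. Choose a real unit $\eta_j\in\psi^\perp$ that vanishes at the samples other than $x_j$, measurably in those samples. Then $d_j\ge|\eta_j(x_j)|$, and $x_j$ is independent of $\eta_j$. Therefore
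\[
\PP\big(\sigma(\X)<tN^{-1/2}\mid\psi\big)\le N\delta^{-1}\Omega^At^{1/(16K^2)}.
\]
This is at most $\delta/2$ when $t$ is a sufficiently large power of $1/\Omega$.
\end{proof}

\subsubsection{Proof of Proposition \ref{barrier}}

The argument combines the moving barrier of \cite{BSS,SV} with the trace exponential method of \cite{Tropp}. As in \cite{Oliveira,Tropp2}, we exploit the fact that the lower tail of a positive variable is controlled by its second moment.

\begin{proof}
Write $\vartheta=c/\log^3R$ for the constant in the hypothesis, and note that $d=\E|v|^2\le R$. Set
\[
b=\sqrt{NR}-R+\eps N,\qquad\beta=\frac Rb+\eps,\qquad\kappa=\frac1{1+\beta+\eps},
\]
\[
H=\frac{2\beta}{\eps^2\kappa R},\qquad T=\frac1b+\frac{4H\log R}\eps .
\]
Then $\eps\le\beta\le2/\eps$ and $T\le C\log R/R$. For large $R$ we have $T\le\kappa\eps^2/2$.

We define matrices $M_t$, starting from $M_0=I/b$. Call $y\in\R^d$ \emph{admissible at time $t$} if $y^TM_ty\le\beta$ and $|M_ty|^2\le H$. Let $u=v_{t+1}$ if this vector is admissible at time $t$, and let $u=0$ otherwise. Write $\E_t$ for the expectation given $v_1,\dots,v_t$, and put
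\[
\Sigma_t=\E_tuu^T,\qquad M_{t+1}=M_t-\kappa M_t(uu^T-\Sigma_t+\eps I)M_t .
\]
We stop when $t=N$ or $\|M_t\|>T$.

\emph{Step 1: a deterministic comparison.} Suppose that $M=M_t\succ0$ and $\|M\|\le T$. Put $E=\kappa(\Sigma_t-\eps I)$, $Z=\kappa uu^T-E$ and $B=M^{-1}-Z$. Since $\|E\|\le1$ and $uu^T\preceq\beta M^{-1}$,
\[
B\succeq(1-\kappa\beta-T)M^{-1}\succeq\kappa(1+\eps/2)M^{-1}.
\]
Hence $M_{t+1}=MBM\succ0$, and $M_{t+1}^{-1}=M^{-1}+Z+ZB^{-1}Z$. We also have
\[
ZMZ\preceq(1+\eps/2)\kappa^2\beta\,uu^T+(1+2/\eps)TI.
\]
Using $\kappa(1+\beta)\le1$ and $2T/(\kappa\eps)\le\eps$, we obtain
\begin{equation}\label{step}
M_{t+1}^{-1}\preceq M_t^{-1}+v_{t+1}v_{t+1}^T-\kappa\Sigma_t+2\eps I .
\end{equation}

\emph{Step 2: the norm stays below $T$.} Let $Y=\kappa Muu^TM\succeq0$. Then
\[
M_{t+1}-M=\E_tY-Y-\eps\kappa M^2,\qquad\E_tY^2\preceq H\kappa M^2 .
\]
For $\theta>0$ we have $\log\E_te^{-\theta Y}\preceq-\theta\E_tY+\frac12\theta^2\E_tY^2$. With $\theta=\eps/H$, inequality \eqref{lieb} shows that the stopped process $\tr e^{\theta M_t}$ is a supermartingale. So $\|M_t\|$ exceeds $T$ at some time with probability at most $de^{\theta(1/b-T)}\le R^{-3}$.

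\emph{Step 3: most vectors are admissible at most times.} Fix $y$ with $|y|^2\le R$. The fourth moment hypothesis gives
\[
\E_t(y^TYy)^2\le\kappa^2\vartheta R|My|^4\le\kappa\vartheta R^2T^2|My|^2 .
\]
Put
\[
U_t(y)=y^TM_ty+\frac{\eps\kappa}2\sum_{j<t}|M_jy|^2,\qquad\theta'=\frac{\eps}{\vartheta R^2T^2}.
\]
The scalar form of the computation in Step 2 shows that the stopped process $e^{\theta'U_t(y)}$ is a supermartingale. Call $y$ \emph{regular} if $U_t(y)\le\beta$ up to the stopping time. Since $U_0(y)\le\beta-\eps$, the vector $y$ is irregular with probability at most $e^{-\theta'\eps}$. This is at most $R^{-5}$ if the constant $c$ in the hypothesis is small. By Fubini's theorem and Markov's inequality, with probability at least $1-R^{-3}$ the law of $v$ gives mass at most $R^{-2}$ to the irregular vectors.

Assume that this event holds and that the norm never exceeds $T$. A regular $y$ satisfies $y^TM_ty\le\beta$ for all $t$, and $\sum_{t<N}|M_ty|^2\le\eps RH$. It is therefore inadmissible at no more than $\eps R\le\eps N$ times. Integrating $yy^T$ against the law of $v$ gives
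\[
\sum_{t<N}\Sigma_t\succeq(1-\eps)(1-R^{-1})NI\succeq(1-2\eps)NI.
\]
Summing \eqref{step} and using $M_N^{-1}\succ0$, we find $\lambda_{\min}(\sum_iv_iv_i^T)\ge\kappa N-b-4\eps N$. Finally,
\[
\kappa\ge\frac b{b+R}-2\eps\ge1-\sqrt{R/N}-2\eps,
\]
which gives the stated bound.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}

\begin{proof}
Condition on a $\psi$ that satisfies the conclusions of Theorem \ref{spectrum} and Proposition \ref{size}. Choose a real basis $\eta_1,\dots,\eta_{D-1}$ of $\psi^\perp\subset V_\Lambda$ that is orthonormal in $L^2(\mu)$. Let $v=(\eta_j(x))_j$, where $x$ has law $\mu$. By Proposition \ref{size} and \eqref{H}, this vector satisfies the hypotheses of Proposition \ref{barrier} with $R=(1+\eps)D$.

If $N<R$, the claimed lower bound is non-positive. Otherwise, with high probability, every real unit $\eta\in\psi^\perp$ satisfies
\[
\sum_i|\eta(x_i)|^2\ge\big((\sqrt N-\sqrt R)^2-7\eps N\big)_+\int_\cS|\eta|^2d\mu
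\ge\frac{(\sqrt N-\sqrt D)^2-O(\eps)N}{L}.
\]

For the upper bound, take a unit $\eta\in\psi^\perp$ with $\int_\cS|\eta|^2d\mu=\lambda_2$. By Proposition \ref{size}, the average $N^{-1}\sum_i|\eta(x_i)|^2$ has variance at most $e^{-cn}\lambda_2^2$. Chebyshev's inequality gives $\sigma(\X)^2\le(1+O(\eps))N/L$ with high probability.

The bound on $\|\Phi(\X)\|$ follows from \eqref{chernoff}, since $|\Phi(x)|^2=D$ and $\lambda_D\le2$. For the last assertion, apply the lower bound with tolerance $\frac12(1-(1+\eps)^{-1/2})^2$ in place of $\eps$.
\end{proof}

\subsubsection{Proof of Corollary \ref{noise}}

\begin{proof}
We work on the event of Theorem \ref{main}. We may assume $K\sqrt n\,\zeta\le1$, since otherwise the bound is trivial. Let $\|\eta\|_X^2=N^{-1}\sum_i|\eta(x_i)|^2$, define $\|\eta\|_Y$ in the same way, and put $B=4+2D\ell/N$. Then $\|\eta\|_X^2\le B\|\eta\|^2$ on $V_\Lambda$.

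Let $|\nabla^j\eta|$ be the Euclidean norm of the tensor of $j$-th derivatives. Its entries belong to $V_\Lambda$, so $\|\nabla^j\eta\|_X\le\sqrt B\,(2\pi K\sqrt n)^j\|\eta\|$. For a unit $\eta\in V_\Lambda$, the Taylor series and Minkowski's inequality give
\[
\big|\|\eta\|_Y-\|\eta\|_X\big|\le\sum_{j\ge1}\frac{\zeta^j}{j!}\|\nabla^j\eta\|_X\le C\sqrt B\,K\sqrt n\,\zeta=:\gamma .
\]
Since $\|\psi\|_X=0$, the minimality of $\widehat\psi$ yields
\[
\|\widehat\psi\|_X\le\|\widehat\psi\|_Y+\gamma\le\|\psi\|_Y/\|\psi\|+\gamma\le2\gamma.
\]
On the other hand, \eqref{sigma} gives
\[
\|\widehat\psi\|_X\ge N^{-1/2}\sigma(\X)\sin\angle(\widehat\psi,\psi)\ge cL^{-1/2}\sin\angle(\widehat\psi,\psi).
\]
Combining the two bounds proves the corollary.
\end{proof}

\end{document}
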